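# Generalized Connectivity with Allowed Pairs and the Induced Matching Number

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *relational connectivity* problem, the input is an edge-weighted undirected graph on $n$ vertices and $k$ demands, each an explicit list of allowed vertex pairs. We seek a cheapest subgraph that connects some allowed pair of every demand. When each list is a product $S_i\times T_i$, this is generalized connectivity, for which Chekuri, Even, Gupta and Segev (SODA '08) gave a polylogarithmic approximation. They also remarked that arbitrary lists make the problem as hard as label cover. We ask which lists cause this hardness. The answer is governed by the largest size $\nu$ of an induced matching in a list. We give a randomized $O(\sqrt{\nu}\log^3 k)$ approximation, and prove that no $\nu^{1/2-\epsilon}\,\mathrm{polylog}(nk)$ approximation exists unless NP has randomized quasi-polynomial algorithms.

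On stars, where the problem is known as *minimum weight multicolored subgraph*, we also determine the leading constant. We achieve ratio $\Lambda^*+1$, where $e^{\Lambda^*}=k(1+\Lambda^*/\nu)^{\nu}$, and show that for $\nu\le\mathrm{polylog}(k)$ a ratio of $(1-\epsilon)\Lambda^*$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. For allowed sets of any fixed size $w$, with $\nu$ suitably generalized, the exponent $1/2$ becomes $1-1/w$. Finally, every hereditary class of such lists either admits an $O(\log^3k)$ approximation or is as hard as label cover.

## 1 Introduction

Many network design problems let each client be served in one of several ways. For group Steiner tree and generalized connectivity, this freedom costs a polylogarithmic factor in the approximation ratio. Once the two endpoints of a connection must be compatible, it can cost almost a polynomial factor. In this paper we identify the property of the compatibility relation that separates these behaviors, and measure the transition between them.

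**1.1 The underlying setting.** An instance of *relational connectivity* consists of an undirected graph $G=(V,E)$ on $n$ vertices, edge costs $c\ge0$, and demands $R_1,\dots,R_k$. Each demand is an explicitly listed set of vertex pairs. A subgraph *satisfies* $R_i$ if it connects the two vertices of some pair in $R_i$, and we wish to satisfy all demands at minimum cost. In the *rooted* version, that pair must also be connected to a given root $r$.

The case $R_i=S_i\times T_i$ is the generalized connectivity problem of Alon et al. [2]. Chekuri, Even, Gupta and Segev [8] approximated it within $O(\log^2n\log^2k)$. The best ratio known to us is $O(\log^3k)$, due to Belgi and Nutov [6], who build on work of Hajiaghayi and Yun [14].

Arbitrary relations $R_i\subseteq S_i\times T_i$ appear in the concluding section of [8], which observes that a reduction in the style of [11] gives hardness $2^{\log^{1-\epsilon}n}$. Little seems to be known between the two extremes. The closest work is that of Chlamtáč et al. [9], whose spanner algorithm handles relations of the form $a(u)+b(v)\le D$ by pruning a fractional solution until it is supported on a product. This suggests the following question.

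> *Which relations make generalized connectivity hard, and by how much?*

View $R_i$ as a graph. An *induced matching* is a set of disjoint edges, no two of which are joined by another edge. Let $\nu$ be the largest size of an induced matching in any $R_i$. This number can be small for large and irregular relations between disjoint sets $S$ and $T$:

* Products, and the threshold relations of [9], have $\nu=1$.
* The relation $\langle a(u),b(v)\rangle\ne0$, for vectors of dimension $d$ over any field, has $\nu\le d$, because an induced matching gives a nonsingular diagonal submatrix.
* If the forbidden pairs in $S\times T$ contain no $K_{d,d}$, then $\nu<2d$.

**New results:** In Section 3 we approximate relational connectivity within $O(\sqrt\nu\log^3k)$. Thus the ratio of [6] extends to all relations with bounded $\nu$. For the rooted version we obtain $O((\sqrt{\nu\log k}+\log k)\log k)$. For $\nu=O(\log k)$ this is $O(\log^2k)$, the ratio known for group Steiner tree [6]. Our algorithms are randomized and do not need to know $\nu$.

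Section 4 gives lower bounds, assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$. The exponent of $\nu$ cannot be reduced, even at the price of polylogarithmic factors. For $\nu\le\mathrm{polylog}(k)$, the rooted ratio is optimal up to a factor of $\log^\epsilon k$. These results extend to allowed sets of any fixed size $w$, where the exponent is $1-1/w$.

**1.2 Application 1: multicolored subgraphs.** Suppose that $G$ is a star and all demands are on its leaves. The task is then to choose a cheapest vertex set that spans an edge of each graph $R_i$. This is the *minimum weight multicolored subgraph* problem of Hajiaghayi et al. [13], which contains both set cover and Min-Rep.

They approximate it within $\sqrt{\max_i|R_i|}$ times a factor at most logarithmic in $k$. For unit costs and edge-disjoint $R_i$, Tirodkar and Vishwanathan [21] give an $O(n^{1/3}\log n)$ approximation, which is incomparable with our bound. Since each $R_i$ has $n^{O(\nu)}$ maximal independent sets [1, 4], one can also reduce to set cover. That route gives ratio $O(\nu\log n+\log k)$, with a factor $n^{O(\nu)}$ in the running time.

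**New results:** Let $\Lambda^*=\Lambda^*(\nu,k)$ be the positive solution of
$$\Lambda^*-\nu\ln(1+\Lambda^*/\nu)=\ln k .$$
It is asymptotic to $\ln k$ when $\nu\ll\ln k$, and to $\sqrt{2\nu\ln k}$ when $\nu\gg\ln k$. In Section 4 we achieve ratio $\Lambda^*+1$ in randomized polynomial time. We rule out $(1-\epsilon)\Lambda^*$ for $\nu\le\mathrm{polylog}(k)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and for $\nu\le2^{\log^{1-\delta}k}$ under the quasi-polynomial assumption above. Feige's threshold for set cover [12] is therefore one end of an explicit curve that extends into the label cover regime.

**1.3 Application 2: hereditary classes of demands.** A class of graphs or hypergraphs is *hereditary* if it is closed under isomorphism and induced substructures. Marx and Wollan [16] classified hereditary classes of demand graphs for the parameterized maximum disjoint paths problem, where induced matchings are also an obstruction. We ask for the corresponding classification here.

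**New results:** In Section 5 we prove a dichotomy for every fixed $w$. A hereditary class with bounded $\nu$ admits an $O(\log^3k)$ approximation. Every other hereditary class is hard to approximate within $2^{\log^{1-\delta}(nk)}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$.

**1.4 Techniques.**

**A birthday inequality.** Spread total weight $\lambda$ over the edges of a graph, and sample vertices at Poisson rates equal to their weighted degrees. We prove that the sample spans no edge with probability at most $e^{-\lambda}(1+\lambda/\nu)^\nu$. The proof first compares sampling vertices with sampling whole edges, and then shifts weight in the manner of Motzkin and Straus [19]. The inequality can be viewed as a probabilistic counterpart of Alekseev's bound on the number of maximal independent sets [1].

**Labelled trees.** We follow the junction scheme of [8]. However, the vertices of a random tree are highly correlated, whereas the birthday inequality needs independent vertices. We therefore use a linear program whose columns are trees that nominate *one* vertex per demand. When the columns are sampled independently, each demand sees independent vertices. We solve the program by approximate dual separation, as in [7], using the algorithm of [6] as a black box.

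**Lower bounds.** We use agreement tests on label cover, following [12, 17]; see [5] for Poisson thresholds obtained in this way for coverage problems. The new ingredient is a random relation with small $\nu$ that turns an inconsistent solution into an instance of the classical birthday problem.

## 2 A Birthday Inequality for Relations

**2.1 Preliminaries.** Fix an integer $w\ge2$. From now on, a demand or *relation* $R$ is a non-empty family of $w$-element vertex sets, called its *members*. A subgraph satisfies $R$ if one of its components contains a member. In the rooted version, this must be the component of $r$.

Demands may be repeated, and we assume $k\ge2$. Our algorithms always return a feasible solution on a feasible instance, and their ratios refer to expected cost. We ignore issues of finite precision in sampling.

**DEFINITION 2.1.** *Consider a list of vertex sets, with repetitions allowed. A* transversal *is a set formed by picking at most one vertex from each entry. The list is* free *for $R$ if no transversal contains a member of $R$. We write $\nu(R)$ for the maximum length of a free list of members of $R$.*

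A list that is not free has a sublist of exactly $w$ entries that is not free. No member occurs $w$ times in a free list, so $w-1\le\nu(R)\le(w-1)|R|$.

When $w=2$, two members form a free list exactly when they are disjoint and no member joins them. Hence free lists of members are precisely the induced matchings.

Let $\nu$ be an upper bound on all the $\nu(R_i)$, and define
$$\Lambda_w=\Lambda_w(\nu,k)=\nu^{1-1/w}(\ln k)^{1/w}+\ln k,\qquad \psi(\lambda)=\lambda-\nu\ln(1+\lambda/\nu).$$
The function $\psi$ is increasing and convex on $[0,\infty)$, with $\psi(0)=0$ and $\psi(\Lambda^*)=\ln k$. We have
$$\max\{\ln k,\sqrt{2\nu\ln k}\}\le\Lambda^*\le\ln k+\sqrt{2\nu\ln k}. \tag{2.1}$$
The first inequality follows from $\psi(\lambda)\le\min\{\lambda,\lambda^2/(2\nu)\}$. The second follows from $\ln(1+a+a^2/2)\le a$ with $a=\sqrt{2\ln k/\nu}$. In particular, $\Lambda^*=\Theta(\Lambda_2)$.

**2.2 Splitting members into vertices.** Let $y_W\ge0$ be weights on the members of $R$, with sum $\lambda$. Let $x_v\ge\sum_{W\ni v}y_W$ for every vertex $v$. We compare two random objects:

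* the set $Z$, which contains each $v$ independently with probability $1-e^{-x_v}$;
* the list $\mathcal L(y)$, which contains an independent $\mathrm{Poisson}(y_W)$ number of copies of each member $W$.

**LEMMA 2.1.** $\Pr[Z\text{ contains no member of }R]\le\Pr[\mathcal L(y)\text{ is free}]$.

*Proof.* We process the members one at a time. Processing $W$ removes its copies from the list. In their place it inserts, for each $v\in W$, an independent $\mathrm{Poisson}(y_W)$ number of copies of $\{v\}$. We claim that this does not increase the probability of being free.

Condition on the rest of the list. Call $U\subseteq W$ *completing* if the union of $U$ with some transversal of the rest contains a member. The set $W$ is completing. Let $U$ be a smallest completing set, and let $j=|U|$.

Before the change, the list fails to be free exactly when it has at least $j$ copies of $W$. The probability of this equals the probability that a sum of $j$ independent unit exponentials is at most $y_W$. That event forces every summand to be at most $y_W$, so its probability is at most $(1-e^{-y_W})^j$.

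After the change, the list fails to be free whenever every vertex of $U$ is inserted. This has probability exactly $(1-e^{-y_W})^j$, which proves the claim.

At the end, the list consists of singletons. Each $v$ appears independently, with probability at most $1-e^{-x_v}$. Such a list is free exactly when its union contains no member, and the lemma follows by monotonicity. ∎

**2.3 Bounding the probability of a free list.**

**THEOREM 2.1.** *Let $\nu(R)\le\nu$, and let $p_0$ be the probability that $Z$ contains no member of $R$.*

1. *If $w=2$, then $p_0\le e^{-\lambda}(1+\lambda/\nu)^\nu$.*
2. *For any $w\ge2$ and $a>0$, if $\lambda\ge6\nu^{1-1/w}a^{1/w}+4a$, then $p_0\le e^{-a}$.*

*Proof.* By Lemma 2.1, it suffices to bound the probability that $\mathcal L(y)$ is free.

(1) This probability equals $e^{-\lambda}\Phi(y)$, where $\Phi(y)=\sum_M\prod_{e\in M}y_e$ and $M$ ranges over all induced matchings, including the empty one.

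Suppose that two distinct edges $e,f$ of positive weight do not form an induced matching. Then no term of $\Phi$ contains both, so $\Phi$ is affine along the segment on which $y_e+y_f$ is constant. We can therefore move their combined weight onto one of them without decreasing $\Phi$.

Each such step shrinks the support. When no step is possible, the support is an induced matching, so it has at most $\nu$ edges. At that point $\Phi=\prod_e(1+y_e)\le(1+\lambda/\nu)^\nu$, by the inequality of arithmetic and geometric means.

(2) The length $N$ of the list is $\mathrm{Poisson}(\lambda)$. If $\lambda\ge4\nu$, the list is free with probability at most
$$\Pr[N\le\nu]\le2^\nu\,\mathbb E[2^{-N}]=2^\nu e^{-\lambda/2}\le e^{-\lambda/4}\le e^{-a}.$$

Otherwise, put $p=\lambda/(4\nu)<1$. Generate $\mathcal L(y)$ by drawing $\mathcal L(y/p)$, whose length $N'$ is $\mathrm{Poisson}(4\nu)$, and keeping each entry independently with probability $p$.

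Any $\nu+1$ entries include $w$ entries that form a non-free list. Removing such sublists greedily, we find at least $(N'-\nu)/w$ disjoint ones. Each is kept in full with probability $p^w$, independently of the others. With $t=p^w/w\le1$, the probability of being free is thus at most
$$\mathbb E\,e^{-t(N'-\nu)}=e^{t\nu-4\nu(1-e^{-t})}\le e^{-t\nu},$$
where we used $1-e^{-t}\ge t/2$. Finally, the assumption on $\lambda$ gives $t\nu\ge(3/2)^wa/w\ge a$. ∎

## 3 An $O(\sqrt\nu\log^3k)$ Approximation for Relational Connectivity

**3.1 Preliminaries.** We use the following result, stated with its witness bound set to $k$.

**THEOREM 3.1 (Belgi and Nutov [6, Theorem 1(i)]).** *Let $r$ be a vertex of an undirected graph with non-negative edge costs, and let $B>0$. Let $f$ be a monotone submodular function on vertex sets with $f(\emptyset)=0$, given by a value oracle. In deterministic polynomial time one can find a tree $A\ni r$ of cost at most $\beta B$, where $\beta=O(\log k)$, with the following property. For every tree $T\ni r$ of cost at most $B$, and every $Y\subseteq V(T)$ with $|Y|\le k$, we have $f(V(A))\ge f(Y)/2$.*

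We may assume $\mathrm{OPT}>0$, since otherwise the zero-cost edges form a solution. We also assume that we know $\nu=\max_i\nu(R_i)$ and a number $C\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Both can be guessed from polynomially many candidates, keeping the cheapest outcome. A guess is abandoned if a step below cannot be carried out.

A single demand can be *repaired* at cost at most $w\cdot\mathrm{OPT}$. For each member, join its vertices by shortest paths to one of them, or to $r$ in the rooted version, and take the cheapest result.

**3.2 A relaxation over labelled trees.** Fix a root $r$ and a set $I$ of demands. A *labelled tree* is a pair $\tau=(T,\phi)$, where $T\ni r$ is a tree and $\phi:I\to V(T)$. Its cost is $c(\tau)=c(T)$.

**LP-relaxation.** There is a variable $z_\tau$ for each labelled tree, and a variable $y_{iW}$ for each $i\in I$ and $W\in R_i$. Write $y_i=\sum_Wy_{iW}$, and consider
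$$
\begin{aligned}
\min\ &\sum_\tau c(\tau)z_\tau\\
\text{s.t. }&\sum_{\tau:\,\phi(i)=v}z_\tau\ \ge\sum_{W\in R_i:\,v\in W}y_{iW}&&\forall i\in I,\ v\in V,\\
&y,z\ge0 .
\end{aligned}
$$
The program $\mathrm{LP}_{\rm all}$ adds the constraints $y_i=1$ for all $i\in I$. The program $\mathrm{LP}_{\rm den}$ adds instead the single constraint $\sum_{i\in I}y_i=1$.

**LEMMA 3.1.** *In the rooted version, $\mathrm{LP}_{\rm all}$ has value at most $wC$. In the unrooted version, $\mathrm{LP}_{\rm den}$ has value at most $wC/|I|$ for some choice of $r$.*

*Proof.* Suppose that a tree $T\ni r$ contains a member $W_i\in R_i$ for each $i$ in a set $I'\subseteq I$. Give unit weight to $w$ labelled copies of $T$, the $l$-th of which maps each $i\in I'$ to the $l$-th vertex of $W_i$. This supports $y_{iW_i}=1$ for all $i\in I'$ at cost $w\,c(T)$, and proves the first claim.

For the second claim, averaging gives a component $T$ of an optimal forest that satisfies a non-empty set $I'\subseteq I$ with $c(T)/|I'|\le\mathrm{OPT}/|I|$. Choose $r$ in $T$, and divide the above solution by $|I'|$. ∎

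**LEMMA 3.2.** *Given $U>0$ and either program, one can in polynomial time find a feasible solution of cost at most $8\beta U$ and polynomial support, or else conclude that the value of the program exceeds $U$.*

*Proof.* The dual has variables $a_{iv}\ge0$ and $d_i$, with constraints
$$d_i\le\sum_{v\in W}a_{iv}\quad\forall i\in I,\ W\in R_i,\qquad\qquad\sum_{i\in I}a_{i,\phi(i)}\le c(T)\quad\forall(T,\phi).$$
For $\mathrm{LP}_{\rm all}$ it maximizes $\sum_id_i$. For $\mathrm{LP}_{\rm den}$ all the $d_i$ are equal, and it maximizes their common value.

The first family of constraints can be checked directly. The second says that $f(V(T))\le c(T)$ for all trees $T\ni r$, where
$$f(X)=\sum_{i\in I}\max_{v\in X}a_{iv},\qquad f(\emptyset)=0.$$
This function is monotone and submodular, and every $X$ has a subset of at most $k$ vertices with the same value.

Apply Theorem 3.1 with budgets that start at the least positive edge cost and double until they exceed $c(E)$. Add to the resulting trees a spanning tree of the zero-cost component of $r$. If one of these candidates $A$ has $f(V(A))>c(A)$, we have found a violated constraint.

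Otherwise we *accept* the point. In this case, a tree $T$ of positive cost has a budget $B\in[c(T),2c(T)]$, and the corresponding candidate $A$ gives
$$f(V(T))\le2f(V(A))\le2c(A)\le4\beta\,c(T).$$
A tree of zero cost has $f(V(T))=0$. Thus an accepted point becomes dual feasible when divided by $4\beta$.

Run the ellipsoid method with this oracle, adding the requirement that the dual objective be at least $8\beta U$. If a point is accepted, the primal value is at least $2U$. If none is accepted, we obtain polynomially many tree constraints under which the dual optimum is less than $8\beta U$. By duality, the primal restricted to these labelled trees has value less than $8\beta U$, and we solve it directly. ∎

**3.3 Rounding.** To *round at rate $t$*, buy each labelled tree $\tau$ independently with probability $1-e^{-tz_\tau}$. The purchased trees all contain $r$, and their expected total cost is at most $t\sum_\tau c(\tau)z_\tau$.

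Fix $i\in I$, and let $Z_i$ be the set of labels $\phi(i)$ of the purchased trees. Each labelled tree has only one such label. Hence the events $v\in Z_i$, for different $v$, depend on disjoint sets of coins and are independent. Moreover, $\Pr[v\in Z_i]=1-e^{-x_v}$ for some $x_v\ge\sum_{W\ni v}t\,y_{iW}$. Consequently, Theorem 2.1 with $\lambda=t\,y_i$ bounds the probability that $R_i$ remains unsatisfied.

**The rooted version.** Apply Lemma 3.2 to $\mathrm{LP}_{\rm all}$, with all demands and $U=wC$. Round at rate $6\Lambda_w$. By Theorem 2.1(2) with $a=\ln k$, each demand fails with probability at most $1/k$. After the failures are repaired, the expected cost is at most $48\beta wC\Lambda_w+w\cdot\mathrm{OPT}$.

**The unrooted version.** We proceed in rounds. Let $I$ be the set of remaining demands, let $j=|I|\geq 1$, and let $H_j$ denote the $j$-th harmonic number. Trying all roots, we obtain from Lemmas 3.1 and 3.2 a solution of $\mathrm{LP}_{\rm den}$ of cost at most $8\beta wC/j$.

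Number the remaining demands so that $y_1\ge\dots\ge y_j$. These values sum to one, so some index $m$ has $y_m\ge1/(mH_k)$. Round at rate $10\nu^{1-1/w}mH_k$, and discard the satisfied demands. By Theorem 2.1(2) with $a=1$, each of the first $m$ demands is satisfied with probability at least $1/2$.

The expected cost of the round is at most $Km/j$, where $K=80\beta wC\nu^{1-1/w}H_k$. If $j'$ demands remain after it, then
$$\mathbb E[H_j-H_{j'}]\ge\frac{\mathbb E[j-j']}{j}\ge\frac m{2j}.$$
The harmonic numbers telescope, so all rounds together have expected cost at most $2KH_k$.

We also have $\mathbb E[j']\le j-1/2\le(1-\frac1{2k})j$. After $\lceil2k\ln k\rceil$ rounds, at most one demand therefore remains in expectation. We stop there and repair what is left.

**Putting it all together.** Since $\beta$ and $H_k$ are both $O(\log k)$, we have proved the following.

**THEOREM 3.2.** *For every fixed $w\ge2$, relational connectivity has a randomized polynomial-time $O(\nu^{1-1/w}\log^3k)$ approximation. The rooted version has a randomized polynomial-time $O(\Lambda_w\log k)$ approximation.*

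## 4 Tight Bounds for Stars and Rooted Trees

In a *star instance*, $G$ is a star whose center $r$ belongs to no member. A solution is then a set $Z$ of leaves that contains a member of every demand. We write $c_v$ for the cost of the edge to leaf $v$.

**4.1 The upper bound on stars.**

**THEOREM 4.1.** *Star instances can be approximated in randomized polynomial time within $\Lambda^*+1$ when $w=2$, and within $6\Lambda_w+1$ for every $w$.*

*Proof.* Minimize $\sum_vc_vx_v$ subject to $y\ge0$, $\sum_{W\in R_i}y_{iW}=1$ for all $i$, and $\sum_{W\ni v}y_{iW}\le x_v$ for all $i,v$. The value of this program is at most OPT.

Buy each leaf independently with probability $1-e^{-\lambda x_v}$, where $\lambda=\Lambda^*$ or $\lambda=6\Lambda_w$, respectively. As before, we try all values of $\nu$. By Theorem 2.1, each demand fails with probability at most $1/k$. For each failed demand, buy its cheapest member, which costs at most OPT. The expected total is at most $(\lambda+1)\mathrm{OPT}$. ∎

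**4.2 A matching lower bound.** A *label cover* instance consists of a bipartite multigraph $(\mathcal X,\mathcal Y,\mathcal E)$ without isolated vertices, alphabets $\Sigma$ and $\Gamma$, and a possibly partial map $\pi_e:\Sigma\to\Gamma$ for each edge. Labels $\sigma\in\Sigma$ for $x$ and $\gamma\in\Gamma$ for $y$ satisfy $e=(x,y)$ if $\pi_e(\sigma)=\gamma$. The *value* is the largest fraction of edges satisfied by one labelling.

**THEOREM 4.2 ([3, 20]; [10, 18]).** *Given a 3SAT formula of size $s$ and $0<\eta\le1/2$, one can construct in time $s^{O(\log(1/\eta))}$ a label cover instance whose value is $1$ if the formula is satisfiable, and at most $\eta$ otherwise. If $\eta=(\log s)^{-D}$ for a constant $D$, polynomial time suffices.*

Let $N=\max\{s,|\mathcal E|,|\Sigma|,|\Gamma|\}$, and fix an integer constant $q\ge w+2$.

**Step 1: the star and its tests.** Create a leaf $(j,x,\sigma)$ for every $j\in[q]$, $x\in\mathcal X$ and $\sigma\in\Sigma$, with cost $\deg(x)/(q|\mathcal E|)$.

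A *test* is a tuple $(e_1,\dots,e_q)$ of edges $e_j=(x_j,y)$ with a common endpoint $y\in\mathcal Y$. There are at most $N^q$ tests. The leaves of the test are those of the form $(j,x_j,\sigma)$. Such a leaf has *position* $j$ and, when it is defined, *color* $\pi_{e_j}(\sigma)$. A set $Z$ *collides* on the test if it contains two leaves of the test with the same color and different positions.

If the value is $1$, take a labelling that satisfies every edge. The *canonical set* consists of all $(j,x,\sigma)$ in which $\sigma$ is the label of $x$. It has cost $1$. In every test it has one leaf at each position, and these leaves all have the same color.

**LEMMA 4.1.** *Let $\lambda>0$, and suppose that the value is at most $q^{-5}\lambda^{-2}$. If $c(Z)\le(1-2/q)\lambda$, then there is a test on which $Z$ does not collide and in which it has at most $(q-1)\lambda$ leaves.*

*Proof.* Draw a test as follows. Choose $y$ with probability proportional to its degree, and then choose $q$ edges at $y$ independently and uniformly. Each $e_j$ is uniform in $\mathcal E$, so the expected number of leaves of $Z$ in the test is $q\,c(Z)\le(q-2)\lambda$. Call the test *small* if this number is at most $(q-1)\lambda$. By Markov's inequality, the test is small with probability at least $1/(q-1)$.

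Let $Z_j(x)=\{\sigma:(j,x,\sigma)\in Z\}$, and fix positions $j\ne j'$. Label each $x$ by a uniform element of $Z_j(x)$. To label $y$, choose a uniform edge $e'=(x',y)$ and a uniform $\sigma'\in Z_{j'}(x')$, and use $\pi_{e'}(\sigma')$. When these rules give no label, use an arbitrary one.

A uniform edge $e$, together with the edge $e'$ chosen at its endpoint $y$, is distributed as $(e_j,e_{j'})$. Hence the expected fraction of satisfied edges is at least
$$(q\lambda)^{-2}\Pr[\text{the test is small and }Z\text{ collides at positions }j,j'].$$
The probability in this expression is therefore at most $q^{-3}$. Summing over $j,j'$, a small test with a collision has probability at most $1/q<1/(q-1)$. ∎

**Step 2: random demands.** Given $\nu\ge w-1$, put $L=\lfloor\nu/(w-1)\rfloor$, and fix a linear order on $\Gamma$. A *random demand* for a test is drawn as follows. Independently for each $\gamma\in\Gamma$, choose a uniform *block* $b(\gamma)\in[L]$ and an independent uniform injection $\iota_\gamma:[w]\to[q]$.

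A leaf of the test with color $\gamma$ has *role* $l$ if its position is $\iota_\gamma(l)$. Each leaf has at most one role. The members of the demand are the sets $\{u_1,\dots,u_w\}$ such that:

1. $u_l$ has role $l$ for every $l$;
2. the colors of $u_1,\dots,u_w$ lie in one block and form a non-decreasing sequence.

For $w=2$, this is a relation between two disjoint sets, as in [8].

**CLAIM 4.1.** *Every such demand $R$ has $\nu(R)\le\nu$.*

*Proof.* A list of more than $L(w-1)$ members has $w$ entries from one block. For $l=1,\dots,w$ in turn, choose among the unused ones an entry whose role-$l$ leaf has the least color, and pick that leaf.

The entry used at step $l+1$ was available at step $l$. So the color picked at step $l$ is at most that entry's role-$l$ color, which is at most its role-$(l+1)$ color. The picked leaves therefore form a member, and the list is not free. ∎

**Step 3: the birthday problem.** A *pattern* is a partial map $P:\Gamma\to[q]$. A demand *accepts* $P$ if some colors $\gamma_1<\dots<\gamma_w$ in the domain of $P$ lie in one block and satisfy $\iota_{\gamma_l}(l)=P(\gamma_l)$ for all $l$.

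If $Z$ does not collide on a test, it defines a pattern by mapping each color it uses to the unique position at which it uses that color. Each color then supplies at most one role. Thus $Z$ can satisfy a demand of this test only if the demand accepts its pattern.

**CLAIM 4.2.** *A fixed pattern with at most $(q-1)\lambda$ colors in its domain is rejected with probability at least*
$$\rho(\lambda):=\Pr[\mathrm{Poisson}(\lambda/L)<w]^L .$$

*Proof.* Scan the $d$ colors of the domain in increasing order, keeping a counter $n_b$, initially zero, for each block. Color $\gamma$ increments the counter of its block $b$ if $\iota_\gamma(1+(n_b\bmod w))=P(\gamma)$. This is the greedy search for the subsequence of roles $1,\dots,w$. The pattern is therefore accepted exactly when some counter reaches $w$.

Whatever the history, the next color increments each given counter with probability $1/(qL)$. The counters are thus distributed as the loads obtained by throwing $\mathrm{Binomial}(d,1/q)$ balls uniformly into $L$ bins.

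Since $e^{-1/(q-1)}\le1-1/q$, the number of balls is stochastically dominated by $\mathrm{Poisson}(d/(q-1))$, and hence by $\mathrm{Poisson}(\lambda)$. With $\mathrm{Poisson}(\lambda)$ balls, the loads are independent $\mathrm{Poisson}(\lambda/L)$ variables. ∎

For $w=2$ we get $\rho(\lambda)=e^{-\lambda}(1+\lambda/\nu)^\nu$, which is exactly the bound of Theorem 2.1(1).

**Putting it all together.** Given $k\ge N^{q(q+2)}$, draw $\lfloor k/N^q\rfloor$ independent random demands for each test. Repeat demands if necessary, so that there are exactly $k$. If a demand has no members, we regard OPT as infinite.

**LEMMA 4.2.** *If the label cover instance has value $1$, then $\mathrm{OPT}\le1$. If it has value at most $q^{-5}(3\nu\ln k)^{-2}$ and $N$ is large enough, then each of the following holds with probability at least $0.9$:*

1. *$\mathrm{OPT}>(1-3/q)\Lambda^*$, when $w=2$;*
2. *$\mathrm{OPT}>\Lambda_w/(16w)$, for any $w$.*

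*Proof.* Suppose that the value is $1$. If the canonical set uses color $\gamma$ in a test, then its leaves at positions $\iota_\gamma(1),\dots,\iota_\gamma(w)$ form a member. So the canonical set is feasible.

For the other direction, fix any $\lambda$ with
$$0<\lambda\le3\nu\ln k\qquad\text{and}\qquad\rho(\lambda)\ge k^{-(1-1/q)}. \tag{4.1}$$
Then $\rho(\lambda)\lfloor k/N^q\rfloor\ge N^2-1$. By Claim 4.2, the probability that some pattern with at most $(q-1)\lambda$ colors is accepted by all demands of some test is at most
$$N^q(q+1)^Ne^{-(N^2-1)}\le0.1 .$$
Outside this event, Lemma 4.1 gives $\mathrm{OPT}>(1-2/q)\lambda$. It remains to choose $\lambda$.

For (1), take $\lambda=(1-1/q)\Lambda^*$. Convexity gives $\psi(\lambda)\le(1-1/q)\ln k$. Together with (2.1), this proves (4.1).

For (2), we use the inequality $-\ln\Pr[\mathrm{Poisson}(\mu)<w]\le\min\{\mu,\mu^w\}$. The bound $\mu$ comes from the probability of the value $0$. For $\mu\le1$, the bound $\mu^w$ follows from $\Pr[\mathrm{Poisson}(\mu)\ge w]\le\mu^w/2\le1/2$. Hence
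$$-\ln\rho(\lambda)\le\min\{\lambda,\ \lambda^w/L^{w-1}\}.$$
The choice $\lambda=\frac12\max\{\ln k,\ L^{1-1/w}(\ln k)^{1/w}\}$ thus has $\rho(\lambda)\ge k^{-1/2}$ and satisfies (4.1). Since $L\ge\nu/(2w)$, we have $\lambda\ge\Lambda_w/(8w)$. Finally, $1-2/q\ge1/2$. ∎

In the next two theorems, $\nu(k)\ge w-1$ is an integer function computable in time polynomial in $k$. The lower bounds concern instances with $k$ demands, all satisfying $\nu(R_i)\le\nu(k)$. They apply to randomized polynomial-time algorithms, even if the ratio is required only for large $k$.

**THEOREM 4.3.** *Fix $w\ge2$ and $\epsilon,\delta\in(0,1)$. Assume one of the following:*

* *(a) $\nu(k)\le\mathrm{polylog}(k)$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$;*
* *(b) $\nu(k)\le2^{\log^{1-\delta}k}$ for large $k$, and $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$.*

*Then star instances with $n\le k$ cannot be approximated within $\Lambda_w(\nu(k),k)/(32w)$. For $w=2$, they cannot be approximated within $(1-\epsilon)\Lambda^*(\nu(k),k)$.*

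*Proof.* Take $q\ge\max\{w+2,6/\epsilon\}$ and $k=N^{q(q+2)}$, so that $n\le qN^2+1\le k$. We must choose $\eta$ in Theorem 4.2 so that $\eta\le q^{-5}(3\nu(k)\ln k)^{-2}$ for large $s$.

In case (a), say $\nu(k)=O(\log^Dk)$, and take $\eta=(\log s)^{-(2D+3)}$. Then $k$ is polynomial in $s$, and $(\nu(k)\ln k)^2=O((\log s)^{2D+2})$.

In case (b), take $\eta=2^{-\ell}$ with $\ell=\lceil(\log s)^{1/\delta}\rceil$. Then $\log k=O((\log s)^{1+1/\delta})$, so
$$\log(\nu(k)\ln k)=O((\log s)^{1/\delta-\delta})=o(\ell).$$

In both cases Lemma 4.2 applies. An algorithm with the stated expected ratio, repeated a constant number of times, would distinguish the two cases of the lemma by Markov's inequality. It would therefore decide 3SAT with bounded error. ∎

Taking $\nu(k)=\max\{w,\lfloor2^{\sqrt{\log k}}\rfloor\}$ shows that the exponent in Theorem 3.2 is optimal.

**COROLLARY 4.1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, there is no $\nu^{1-1/w-\epsilon}\,\mathrm{polylog}(nk)$ approximation for any fixed $w\ge2$ and $\epsilon>0$, even on stars.*

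**4.3 Rooted trees.** The rooted ratio in Theorem 3.2 exceeds the ratio for stars by a logarithmic factor. We show that almost all of this factor is necessary, by multiplying our gap with the one for group Steiner tree.

We use the reduction of Halperin and Krauthgamer [15]. For each fixed $\epsilon>0$, it maps a formula of size $s$, in randomized quasi-polynomial time, to a number $B>0$ and a group Steiner instance of size $m\ge s$ on a rooted tree $J$. With probability at least $0.9$, the optimum of this instance is at most $B$ if the formula is satisfiable, and at least $B\log^{2-\epsilon/2}m$ otherwise.

**THEOREM 4.4.** *Fix $w\ge2$ and $\epsilon\in(0,1)$, and let $\nu(k)\le\mathrm{polylog}(k)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, rooted relational connectivity on trees cannot be approximated within $\Lambda_w(\nu(k),k)\log^{1-\epsilon}k$.*

*Proof.* From the same formula, build both $J$ and a label cover instance with $\eta=(\log s)^{-D}$. Put $k_0=\max\{m,N^{q(q+2)}\}$ and $k=k_0^2$. Then $\log k=O(\log m)$, which is polylogarithmic in $s$. For a large enough constant $D$, Lemma 4.2 therefore applies with $k_0$ demands and $\nu=\nu(k)$. Let $\mathcal I$ be the resulting star instance.

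For each leaf $v$ of $\mathcal I$, take a copy $J_v$ of $J$ with its costs multiplied by $c_v$. Join the roots of these copies to a new root $r$ by zero-cost edges.

For each demand $R_i$ and each group $g$, create a demand $R_{i,g}$. Its members arise from those of $R_i$ by replacing each leaf $v$, in all possible ways, with a vertex of the copy of $g$ in $J_v$. A free list of members of $R_{i,g}$ projects to a free list for $R_i$, so $\nu(R_{i,g})\le\nu(k)$. There are at most $k$ demands, and we repeat some to reach exactly $k$.

If the formula is satisfiable, buy an optimal group Steiner tree in $J_v$ for each $v$ in the canonical set. This gives a solution of cost at most $B$.

Suppose that the formula is unsatisfiable. View the instance on $J$ as a set cover problem, in which rooted subtrees cover groups. Its linear relaxation has integrality gap at most $1+\ln m$. By duality, there are weights $\omega_g\ge0$ with
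$$\sum_g\omega_g\ge\frac{B\log^{2-\epsilon/2}m}{1+\ln m}$$
such that each rooted subtree costs at least the total weight of the groups it meets.

Let $F\ni r$ be a feasible tree, and let $Z_g$ be the set of leaves $v$ for which $F$ meets the copy of $g$ in $J_v$. Each $Z_g$ is feasible for $\mathcal I$. Hence
$$c(F)\ge\sum_vc_v\sum_{g:\,v\in Z_g}\omega_g=\sum_g\omega_g\,c(Z_g)\ge\frac{\Lambda_w(\nu(k),k_0)}{16w}\sum_g\omega_g .$$
Since $\Lambda_w(\nu(k),k_0)\ge\Lambda_w(\nu(k),k)/2$, the gap is $\Omega(\Lambda_w(\nu(k),k)\log^{1-\epsilon/2}k)$. Both random constructions succeed together with probability at least $0.8$, and the theorem follows. ∎

## 5 A Dichotomy for Hereditary Classes

We now regard a demand as a $w$-uniform hypergraph on the union of its members.

**THEOREM 5.1.** *Fix $w\ge2$ and a hereditary class $\mathcal C$ of $w$-uniform hypergraphs. Consider relational connectivity with all demands in $\mathcal C$.*

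1. *If $\nu$ is bounded on $\mathcal C$, there is a randomized polynomial-time $O(\log^3k)$ approximation.*
2. *Otherwise, for every fixed $\delta\in(0,1)$, there is no $2^{\log^{1-\delta}(nk)}$ approximation, even on trees of height two, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$.*

For graphs, the second case holds exactly when $\mathcal C$ contains every matching. The next lemma supplies a substitute for matchings when $w$ is larger.

**LEMMA 5.1.** *Suppose that $\nu$ is unbounded on $\mathcal C$. There is an integer $p$, with $2\le p\le w$, such that for every $t\ge1$ one can construct in time polynomial in $t$ a hypergraph $R^{(t)}\in\mathcal C$ with the following properties:*

1. *Its vertex set is a disjoint union $K\cup P_1\cup\dots\cup P_t$, with $|P_a|=p$ for all $a$.*
2. *Each $K\cup P_a$ is a member.*
3. *Every member has at least two vertices in some $P_a$.*

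*Proof.* The class has arbitrarily long free lists of members, and no member appears $w$ times in such a list. By the sunflower lemma, there are arbitrarily long free lists of distinct members that form a sunflower. In each of these sunflowers, number the vertices of the kernel and of each petal.

Define the *type* of $w$ petals, taken in list order, to record the petal size and which $w$-subsets of these petals and the kernel are members. There are finitely many types. By Ramsey's theorem, one type $\theta$ has the following property: there are arbitrarily long free sunflowers in which every $w$ petals have type $\theta$.

Take such a sunflower with $t+w$ petals, and let $R^{(t)}$ be induced by its kernel $K$ and its first $t$ petals. This hypergraph belongs to $\mathcal C$. Any $w$ vertices meet at most $w$ petals, so it can be written down from $t$ and the fixed finite object $\theta$.

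Properties 1 and 2 are immediate. A member violating property 3 would be a transversal of the free list, since its kernel vertices could be picked from the last $w$ entries. This is impossible. Finally, properties 2 and 3 imply $p\ge2$. ∎

*Proof of Theorem 5.1.* The first part follows from Theorem 3.2.

For the second part, start with the star and the tests of Section 4.2, using $q=w+2$. For each test, list all $p$-tuples of leaves that occupy positions $1,\dots,p$ and have a common color. Let $t\le N^p$ be their number. If $t=0$, the formula is unsatisfiable.

Otherwise, add a fresh copy of $R^{(t)}$ as a demand. Attach its kernel vertices to the center of the star, and attach the $l$-th vertex of $P_a$ to the $l$-th leaf of the $a$-th tuple. All new edges have cost zero. The result is a tree of height two, with $nk\le N^{O(1)}$.

If the label cover instance has value $1$, the canonical set and the zero-cost edges form a solution of cost $1$.

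Conversely, any solution connects two vertices of one petal for every test, by property 3. These vertices hang from two different leaves of the star, so both leaves were bought. Thus the purchased leaves collide on every test. By Lemma 4.1, value at most $\eta$ forces cost more than $\frac12(q^5\eta)^{-1/2}$.

Take $\eta=2^{-\ell}$ with $\ell=\lceil(\log s)^{1/\delta}\rceil$. The reduction runs in quasi-polynomial time, the gap is $\Omega(2^{\ell/2})$, and $\log^{1-\delta}(nk)=o(\ell)$. ∎

## 6 Conclusions

Under the stated complexity assumptions and in the stated ranges of $\nu$, our bounds determine the leading constant for pairs on stars, the power of the logarithm in the rooted version, and the exponent of $\nu$ in general. They do not determine the logarithmic factor in the unrooted version. It would be interesting to know whether $\sqrt\nu$ must multiply all three logarithms in Theorem 3.2.

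For $w\ge3$, the leading constant on stars remains open. A natural conjecture is that the probability in Theorem 2.1 is at most $\Pr[\mathrm{Poisson}(\lambda/L)<w]^L$ whenever $\nu=L(w-1)$. This would make the construction of Section 4.2 optimal for these values of $\nu$.

Finally, our dichotomy requires $w$ to be fixed. A demand with a single large member has large $\nu$, although it is only a Steiner tree requirement. Which parameter replaces $\nu$ when allowed sets have unbounded size?
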